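# The Price of Reasons in Constrained Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In best arm identification with feasibility tests (Cai and Kandasamy 2025), each of $K$ arms has one performance test and $N$ constraint tests. The goal is to find the best feasible arm with error probability at most $\delta$. Their algorithm discards every other arm for a certified reason: the arm is worse than the winner, or it violates a named constraint. We determine the worst-case cost of giving such reasons, for Gaussian observations as $\delta\to0$. In expected sample complexity, the cost is a factor of exactly $1/(1-(1-\frac1{K-1})^{K-1})$, which increases to $e/(e-1)$ and does not depend on $N$. For the number of samples that suffices with probability $1-\delta$, the factor is $(\frac14+o(1))\ln^2N$. On the hard instances, non-adaptive sampling beats every algorithm that gives reasons by this factor. A black-box reduction matches it, including the constant $\frac14$.

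## 1 INTRODUCTION

Best arm identification (BAI) asks for the best of $K$ arms, given noisy samples and an error tolerance $\delta$. Cai and Kandasamy (2025) added $N$ feasibility constraints per arm, each with its own test, as when a drug's potency and toxicity are assayed separately. They defined a complexity $\mathcal H$ and proved that $2\mathcal H\ln\frac1{2.4\delta}$ samples are necessary in expectation. Their algorithm matches this order as $\delta\to0$.

Both $\mathcal H$ and the algorithm rest on one principle: discard each arm as infeasible or as worse, whichever is cheaper to prove. The algorithm therefore ends with a *reason* for every discarded arm.

The task does not ask for reasons. Partial evidence that a drug is toxic can be added to partial evidence that it is weak. The sum may rule the drug out although neither claim is established. We ask how much this pooling can save, and hence how close to optimal any refinement of the principle can come.

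*The **key challenge** is to turn pooled evidence into evidence for one claim per arm.* In expectation, the difficulty is that all comparisons share the winner's samples. With high probability, the difficulty is that a promising constraint can fade slowly as it is sampled.

Our **main contributions** are:

*1. Lower bounds.* We construct instances on which reasons cost a factor approaching
$$\rho_K=\Big(1-\big(1-\tfrac1{K-1}\big)^{K-1}\Big)^{-1}$$
in expectation. On other instances they cost $(\frac14-o(1))\ln^2N$ with high probability. At fixed $\delta$, they can also cost a factor of order $\ln K$.

*2. Matching upper bounds.* The first two factors are exact. In particular, we convert any correct algorithm into one that gives reasons, with high-probability overhead at most $(\frac14+o(1))\ln^2N$ on every instance.

### Related Work

Optimal expected sample complexities as $\delta\to0$ are given by allocation programs (Garivier and Kaufmann 2016), including when several answers are correct (Degenne and Koolen 2019). Proposition 1 is a case of that theory, and we prove it only for completeness. Pooling is also known. Hunter and Pasupathy (2013) add the rates for infeasibility and suboptimality, and Kaufmann, Koolen and Garivier (2018) aggregate evidence across arms. To our knowledge, the worst-case loss from forbidding pooling had not been determined.

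Our upper bound in expectation borrows Goemans's random-threshold rounding for prize-collecting problems (see Williamson and Shmoys 2011). The number $\rho_K$ is also the randomized ski-rental ratio (Karlin et al. 1994).

Naming a violated constraint means finding an arm above a threshold. Li and Cheung (2026) determine the expected cost of this up to logarithmic factors. The closest work to our high-probability result is Gong and Sellke (2023), which builds on Grossman and Moshkovitz (2016). They show that finding a good arm in an infinite reservoir with $T$ samples has optimal failure probability $\exp(-(c+o(1))T/\ln^2T)$. We adapt their idea of slowly declining averages to finitely many constraints. The separation from identification and the matching reduction are our contributions.

The reduction uses Successive Rejects (Audibert, Bubeck and Munos 2010), which we analyze through a root-mean-square potential. When a constant fraction of the arms are good, this analysis loses two logarithmic factors. The bound of Zhao et al. (2023) for Sequential Halving loses three.

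## 2 PROBLEM SETUP

Let $K\ge2$, $N\ge1$ and $L=\ln(1/\delta)$. There are $d=K(N+1)$ tests $a=(i,\ell)$, where $\ell=0$ denotes performance. Test $a$ returns independent $\mathcal N(\mu_a,\sigma_a^2)$ samples with known $\sigma_a\in(0,1]$.

An *instance* is a vector $\mu\in[0,1]^d$ with distinct performance means, in which the constraint means of each arm differ from one another and from $\frac12$. Put $g_{i,\ell}=(\mu_{i,\ell}-\frac12)_+$ for $\ell\in[N]$. Arm $i$ is feasible if all $g_{i,\ell}$ vanish. The optimal arm $i^\star$, written $\star$ in subscripts, is the feasible arm of highest performance. If there is none, $i^\star=K+1$.

We recall the complexity $\mathcal H$ of Cai and Kandasamy. Each arm $i\ne i^\star$ contributes $\min(\theta_i,\phi_i)$, where
$$\theta_i=\big(\max_\ell g_{i,\ell}\big)^{-2},\qquad \phi_i=(\mu_{\star,0}-\mu_{i,0})_+^{-2}.$$
Here $0^{-2}=\infty$, and $\phi_i=\infty$ if no arm is feasible. The optimal arm contributes $\sum_{\ell\ge1}(\mu_{\star,\ell}-\frac12)^{-2}$, plus the largest $\phi_j$ among the other feasible arms, if any.

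An algorithm takes $\delta$ as input, stops after $\tau$ samples and returns $\hat\imath\in[K+1]$. It is **correct** if, for every $\delta$ and every instance, it stops almost surely and $\hat\imath=i^\star$ with probability at least $1-\delta$.

A *reason* for arm $i$ is an index $r_i\in\{0,\dots,N\}$. Reason $\ell\ge1$ is true if $\mu_{i,\ell}>\frac12$. Reason $0$ is true if $\hat\imath\le K$ and $\mu_{i,0}<\mu_{\hat\imath,0}$. A correct algorithm is **explaining** if it also returns a reason for every $i\ne\hat\imath$, and its whole output is true with probability at least $1-\delta$.

The algorithm of Cai and Kandasamy is explaining at no extra cost. Each arm it discards has a constraint interval above $\frac12$, or a performance interval below that of an arm certified feasible. All its intervals hold together with probability at least $1-\delta$.

Besides $\mathbb E[\tau]$, we study the high-probability sample complexity
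$$Q_{\mathcal A}(\mu)=\limsup_{\delta\to0}\frac1L\min\{t:\mathbb P_\mu(\tau>t)\le\delta\}.$$

Our algorithms use a *fallback*. It samples all tests in rotation until simultaneous anytime confidence intervals order the performances and exclude $\frac12$ for every constraint. The fallback is explaining and uses $O(L)$ expected samples on each fixed instance.

## 3 LOWER BOUNDS

We begin with an example with three arms, $N=1$ and unit variances. Fix a large $c$.

- Arm 1 is optimal and clearly feasible.
- Arm 2 is feasible, with $2\phi_2=c$.
- Arm 3 is both worse and infeasible, with $2\phi_3=3c$ and $2\theta_3=9c$.

In units of $cL$ samples, explaining arm 3 by infeasibility costs $9$, and comparing arms 1 and 2 costs $4$ more. Explaining arm 3 by performance costs at least $12$ on arms 1 and 3, and at least $1$ on arm 2. Either way the total is at least $13$.

Now spend $3$, $1.5$ and $2$ on the three performances, and $5.4$ on the constraint of arm 3. This rules out arm 2. It also collects 40% of the evidence that arm 3 is worse and 60% of the evidence that it is infeasible. Together these rule out arm 3, for a total of $11.9$.

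To make this precise, take an allocation $w\in\mathbb R_{\ge0}^d$ with total $|w|$. For $i\ne i^\star$ and $\ell\in[N]$, define the evidence terms
$$E_{i,\ell}(w)=\frac{w_{i,\ell}\,g_{i,\ell}^2}{2\sigma_{i,\ell}^2},\qquad
E_{i,0}(w)=\frac{(\mu_{\star,0}-\mu_{i,0})_+^2}{2(\sigma_{\star,0}^2/w_{\star,0}+\sigma_{i,0}^2/w_{i,0})},\qquad
F_\ell(w)=\frac{w_{\star,\ell}(\frac12-\mu_{\star,\ell})^2}{2\sigma_{\star,\ell}^2}.$$
We set $E_{i,0}=0$ if either weight is zero or no arm is feasible. Let
$$T_{\rm id}=\min\Big\{|w|:\ F_\ell(w)\ge1\ \ \forall\ell,\quad \sum_{r=0}^NE_{i,r}(w)\ge1\ \ \forall i\ne i^\star\Big\},$$
$$T_{\rm ex}=\min\Big\{|w|:\ F_\ell(w)\ge1\ \ \forall\ell,\quad \max_{0\le r\le N}E_{i,r}(w)\ge1\ \ \forall i\ne i^\star\Big\}.$$
The conditions on $F_\ell$ are dropped if no arm is feasible.

**Proposition 1.** *Fix an instance. Every correct algorithm has $\liminf_{\delta\to0}\mathbb E[\tau]/L\ge T_{\rm id}$, and correct algorithms can bring the limit superior arbitrarily close to $T_{\rm id}$. The same holds for explaining algorithms and $T_{\rm ex}$.*

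**Theorem 2.** *For all $K\ge2$, $N\ge1$ and $\eta>0$, there are variances and an instance with $T_{\rm ex}\ge(\rho_K-\eta)T_{\rm id}$.*

With high probability the loss is unbounded, even with unit variances.

**Theorem 3.** *Let all variances be one. For every $\eta>0$ there is $N_0$ such that the following holds for all $N\ge N_0$ and $K\ge2$. There is a correct algorithm $\mathcal A$, with a non-adaptive sampling rule, such that every explaining algorithm $\mathcal B$ has an instance $\mu$ with*
$$Q_{\mathcal A}(\mu)\le(8+\eta)\,\mathcal H\qquad\text{and}\qquad Q_{\mathcal B}(\mu)\ge(2-\eta)\,\mathcal H\ln^2N.$$

In these instances the top-performing arm violates almost all of its constraints. The cost lies in naming one of them in time.

The last bound shows that tighter confidence intervals cannot remove the $\ln K$ from the guarantee of Cai and Kandasamy while their algorithm remains explaining.

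**Proposition 4.** *Let $N=1$, let all variances be one, and let $\delta\le\frac14$. There is a family of instances with $\mathcal H=\Theta(K)$ on which a correct algorithm has $\mathbb E[\tau]=O(K\ln\frac1\delta)$. Every explaining algorithm has $\mathbb E[\tau]\ge(K-1)\ln\frac{K-1}{8\delta}$ on some member of the family.*

All proofs are in the Appendix.

## 4 ALGORITHM AND UPPER BOUNDS

Algorithm 1 converts a correct algorithm $\mathcal A$ into an explaining one, for unit variances. It uses only the answers and sample counts of $\mathcal A$. Fix $\varepsilon\in(0,\frac1{10}]$ and set
$$\Lambda=\frac{4L}{\varepsilon^2},\qquad J=\Big\lceil\frac N\varepsilon\Big\rceil,\qquad h=1+\sum_{j=1}^J\frac1j,\qquad R=\big\lceil(2+\sqrt h)^2\big\rceil.$$
Let $\mathcal A'$ be $\mathcal A$ run with error probability $e^{-\Lambda}$.

**Algorithm 1.**

1. Run $\mathcal A'$ to obtain $\hat\imath$ and counts $n$. Call an arm $i\ne\hat\imath$ *heavy* if its constraints received more than a quarter of the samples. For every other $i\neq\hat\imath$, set $v^i_\ell=n_{i,\ell}$ for $\ell\in[N]$.
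2. For each of the at most three heavy arms, obtain counts $n'$ from Probe$(i)$ and set $v^i_\ell=n'_{i,\ell}/4$.
3. Let $\bar n$ be the sum of all these count vectors. If $\hat\imath\le K$, draw $2\bar n_{j,0}$ fresh performance samples of each arm $j$. Give arm $i$ reason $0$ if the $z$-statistic for $\mu_{\hat\imath,0}-\mu_{i,0}$ is defined and at least $2\sqrt L$.
4. For each $i\ne\hat\imath$ that has no reason and has $v^i\ne0$, call Attempt$(i)$ until it succeeds, at most $R$ times.
5. If every $i\ne\hat\imath$ has a reason, return. Otherwise run the fallback with error probability $\delta/2$.

**Probe$(i)$.** Run a fresh copy of $\mathcal A'$. Answer its $k$th request for constraint $\ell$ of arm $i$ with a fresh sample minus $\hat g_{\ell,k}/2$. Answer all other requests normally.

The estimate $\hat g_{\ell,k}$ is constant on each block $2^j\le k<2^{j+1}$. It is the mean of $2^j$ separate fresh samples of $(i,\ell)$, minus $\frac12$, clipped to $[0,\frac12]$. Write
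$$\|y\|_n^2=\sum_{\ell\ge1}\sum_{k\le n_{i,\ell}}y_{\ell,k}^2 .$$
Return the copy's counts $n$ as soon as it stops, it has made $\lceil L^2\rceil$ requests, or $\|\hat g\|_n\ge(1-3\varepsilon)\sqrt{8\Lambda}$.

**Attempt$(i)$.** Form a list of $J$ entries in which constraint $\ell$ appears at least $(1-\varepsilon)Jv^i_\ell/|v^i|$ times. This is possible because $N\le\varepsilon J$. Each entry has its own fresh samples. Let $b$ be $|v^i|$ rounded up to a multiple of $J!$.

For $j=J,\dots,1$, bring each of the $j$ surviving entries to $b/j$ samples. If $j>1$, discard the entry with the lowest sample mean. Finally, draw $b$ fresh samples of the last entry. If their mean is at least $\frac12+2\sqrt{L/b}$, the attempt succeeds and that constraint becomes the reason.

### Upper bounds

**Theorem 5.** *For all variances and all instances, $T_{\rm ex}\le\rho_KT_{\rm id}$.*

**Theorem 6.** *Let all variances be one and let $\mathcal A$ be correct. Let $\mathcal B$ run Algorithm 1 when $\delta$ is below a suitable $\delta_0(K,N,\varepsilon)$, and the fallback otherwise. Then $\mathcal B$ is explaining, and on every instance*
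$$Q_{\mathcal B}(\mu)\le\left[\frac{(1+\varepsilon)\,h\,(2+\sqrt h)^2}{4(1-6\varepsilon)^2}+\frac{8h+72}{\varepsilon^2}\right]Q_{\mathcal A}(\mu).$$

Since $h=\ln N+O_\varepsilon(1)$, these bounds match Theorems 2 and 3.

**Corollary 7.** *The supremum of $T_{\rm ex}/T_{\rm id}$ over variances and instances is $\rho_K$. For unit variances, consider the factors $c$ for which every correct $\mathcal A$ admits an explaining $\mathcal B$ with $Q_{\mathcal B}\le c\,Q_{\mathcal A}$ on all instances. Their infimum is $(\frac14+o(1))\ln^2N$ as $N\to\infty$, uniformly in $K$.*

**Proof sketch of Theorem 6.** The counts of a correct algorithm carry evidence about $\Lambda$ against every losing arm. An algorithm that also meets a deadline can be made to reveal more. When the violations of an arm are halved, it must either place four times that evidence on them or rule the arm out by performance. This gives the constant $\frac14$.

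Successive Rejects then turns the weighted evidence into a name. Each failed attempt uses up part of one deviation budget shared by all arms, so the overhead does not grow with $K$.

## 5 CONCLUSION

Eliminating each arm for a reason loses an exact constant in expectation and a factor $(\frac14+o(1))\ln^2N$ with high probability. Both statements take $\delta\to0$ first, with $K$ and $N$ fixed. Theorem 2 uses unequal variances. We have not determined the expected price for unit variances, which for $K=3$ lies between $13/11.9>1.09$ and $4/3$.

# Appendix

## A Preliminaries

Unless stated otherwise, asymptotic notation refers to $\delta\to0$ with everything else fixed. A standard Gaussian vector $Z\in\mathbb R^k$ satisfies
$$\mathbb P\big(\|Z\|\ge\sqrt k+\sqrt{2u}\big)\le e^{-u}.\tag{1}$$
In particular, $\mathbb P(\|Z\|^2>cL)=o(\delta)$ when $k=o(L)$ and $c>2$.

We view each test as a stack of samples drawn in advance. We allow the $k$th entry of stack $a$ to have its own mean $x_{a,k}$.

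Interrupt an algorithm after a fixed number of rounds. Its *outcome* is its count vector $n$ together with its output, which may be "unfinished". Whether a given outcome occurs depends only on the internal randomness and the first $n_a$ entries of each stack. Its probability is therefore continuous in the means. With $O(L)$ rounds, the number of outcomes is polynomial in $L$.

**Lemma 8.** *Let $G$ be an outcome with counts $n$, and let $\varepsilon\in(0,1)$. For mean arrays $x$ and $y$, define the divergence*
$$D_n(x,y)=\sum_a\sum_{k\le n_a}\frac{(x_{a,k}-y_{a,k})^2}{2\sigma_a^2}.$$
*If $\mathbb P_y(G)\le e^{-u}$ and $D_n(x,y)\le(1-\varepsilon)^2u$, then $\mathbb P_x(G)\le e^{-\varepsilon^2u}$.*

*Proof.* Under $y$, the likelihood ratio of these entries has $p$th moment $e^{p(p-1)D_n}$. Hölder's inequality with $p=1/(1-\varepsilon)$ gives
$$\mathbb P_x(G)\le\mathbb P_y(G)^\varepsilon e^{(p-1)D_n}\le e^{-\varepsilon u+\varepsilon(1-\varepsilon)u}.\qquad\square$$

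For constant means and real weights, write $D_w(\mu,\lambda)=\sum_aw_a(\mu_a-\lambda_a)^2/(2\sigma_a^2)$. Call $\lambda$ *adverse* to an output if it is a limit of instances on which that output is wrong. By continuity, an outcome with that output has probability at most $\delta$ under $\lambda$.

Consider three moves away from $\mu$. Each is the cheapest way, in $D_w$, to reach the stated inequality.

- Reaching $\lambda_{i,\ell}\le\frac12$ costs $E_{i,\ell}(w)$, by subtracting $g_{i,\ell}$.
- Reaching $\lambda_{i,0}\ge\lambda_{\star,0}$ costs $E_{i,0}(w)$, by moving both means to their precision-weighted average if necessary.
- Reaching $\lambda_{\star,\ell}\ge\frac12$ costs $F_\ell(w)$.

The last two are omitted if no arm is feasible. We obtain two facts.

**(M1)** Some vector at divergence $E_{i,r}(w)$ is adverse to every output with $\hat\imath=i^\star$ and $r_i=r$. No instance at smaller divergence makes that reason false.

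**(M2)** The third move is adverse to $\hat\imath=i^\star$. So is the vector $\lambda^{i,w}$ obtained by making all moves of the first two kinds for arm $i$, at cost $\sum_rE_{i,r}(w)$. Every instance with a different answer has divergence at least the smallest of these costs. Indeed, on such an instance either $i^\star$ is infeasible, or some other arm is feasible and beats it (is feasible, if $i^\star=K+1$).

**Proof of Proposition 1.** Let $T$ be the relevant value and fix $\varepsilon\in(0,1)$.

*Lower bound.* Consider an outcome with a true output and $|n|<(1-\varepsilon)^2TL$. The allocation $n/((1-\varepsilon)^2L)$ violates a condition of the program. By homogeneity, (M1) and (M2), some adverse $\lambda$ has $D_n(\mu,\lambda)\le(1-\varepsilon)^2L$. By Lemma 8 the outcome has probability at most $e^{-\varepsilon^2L}$. Summing over outcomes and adding $\delta$ gives $\mathbb P(\tau<(1-\varepsilon)^2TL)\to0$.

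*Upper bound.* Take an optimal $w$. Let $o$ be the output $i^\star$, together with the maximizing reasons in the explaining case. By (M1) and (M2), $D_w(\mu,\lambda)\ge1$ whenever $o$ is wrong on $\lambda$.

Draw $n_a=\lceil(1+\varepsilon)^2w_aL\rceil$ samples of each test. Return $o$ if $D_n(\mu,\hat\mu)\le\sqrt L$, and otherwise run the fallback with error probability $\delta/2$. If $o$ is wrong on $\lambda$, passing the check requires
$$\sqrt{D_n(\lambda,\hat\mu)}\ge(1+\varepsilon)\sqrt L-L^{1/4}.$$
By (1), this has probability $o(\delta)$ under $\lambda$, uniformly in $\lambda$. So the algorithm is valid for small $\delta$, and for larger $\delta$ we use the fallback alone. Under $\mu$ the check passes with probability tending to one, so $\limsup\mathbb E[\tau]/L\le(1+\varepsilon)^2T$. $\square$

## B Proofs of the lower bounds

### B.1 Proof of Theorem 2

Since $\rho_2=1$, assume $m=K-1\ge2$. Put $\beta=1-1/m$ and $f_j=\beta^{1-j}$. Take $c$ large and $\sigma$ small, and define an instance as follows.

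- Arm $K$ is optimal, with performance $\frac12$.
- Arm $j\le m$ has performance $\frac12-\sqrt{2/(cf_j)}$, observed with variance $\sigma^2$.
- For $2\le j\le m$, arm $j$ violates constraint 1, with $2/g_{j,1}^2=c(f_j-f_{j-1})$.
- All other constraint means are distinct numbers in $[0,\frac14]$, and all other variances are one.

*With reasons.* Take an allocation admissible for $T_{\rm ex}$, and let $j$ be the largest index with $E_{j,0}\ge1$. It exists because arm 1 is feasible. Then $w_{\star,0}\ge cf_j$, and the arms $j+1,\dots,m$ need total weight at least $c(f_m-f_j)$ on their constraints. Hence $T_{\rm ex}\ge cf_m$.

*Without reasons.* Set $w_{\star,0}=(1+\sigma)c$ and $w_{j,0}=\sigma(1+\sigma)c$, which gives $E_{j,0}=1/f_j$. For $2\le j\le m$, supply the missing evidence with $w_{j,1}=c(f_j-f_{j-1})(1-1/f_j)$. These constraint weights sum to
$$c\big(f_m-1-(m-1)(1-\beta)\big)=c(f_m-1-\beta).$$
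Taking $w_{\star,\ell}=32$ for $\ell\in[N]$, we get $T_{\rm id}\le c(f_m-\beta+2K\sigma)+32N$.

As $c\to\infty$ and $\sigma\to0$, the ratio of the two bounds tends to $f_m/(f_m-\beta)=1/(1-\beta^m)=\rho_K$. $\square$

### B.2 Proof of Theorem 3

**Strategy.** We run $\mathcal B$ on data in which the running average of each constraint of arm 1 declines logarithmically. Whatever $\mathcal B$ does, the data it reads are close to an instance on which it is late or wrong.

**The instances.** Fix a small $\varepsilon$, then $N>\varepsilon^{-2}$, and then $\Delta$ sufficiently small in terms of $K$, $N$ and $\varepsilon$. Arms 1 and 2 have performances $1$ and $\frac34$. The other performances, and all constraint means of arms $2,\dots,K$, are fixed distinct numbers in $[0,\frac14]$.

Let $\mathcal M$ consist of these instances in which $g_{1,\ell}\le\Delta$ for all $\ell$, and $g_{1,\ell}\ge(1-\varepsilon)\Delta$ for at least $(1-\varepsilon)N$ indices $\ell$. On $\mathcal M$ we have $i^\star=2$ and
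$$\Delta^{-2}\le\mathcal H\le(1-\varepsilon)^{-2}\Delta^{-2}+16N+4K\le(1-\varepsilon)^{-3}\Delta^{-2}.\tag{2}$$

**The algorithm $\mathcal A$.** Sample every test once. Then follow a fixed schedule in which each constraint of arm 1 has frequency $(1-\varepsilon)/N$ and the other tests share $\varepsilon$ equally. At time $t$, form the set
$$C_t=\{\lambda:2D_n(\hat\mu,\lambda)\le r_t^2\},\qquad r_t=\sqrt d+\sqrt{2\ln(2t^2/\delta)}.$$
Stop when all instances in $C_t$ have the same answer, and return it. If $C_t$ contains no instance, return anything.

By (1), the true instance lies in every $C_t$ with probability at least $1-\delta$. The sets shrink to it almost surely, so $\mathcal A$ is correct.

Let $\mu\in\mathcal M$ and let $t$ be of order $L$. If $\mu\in C_t$, then every $\lambda\in C_t$ has $D_n(\mu,\lambda)\le2r_t^2=(4+o(1))L$. For small $\Delta$, the smallest cost in (M2) is that of arm 1. Every instance with a different answer therefore has
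$$D_n(\mu,\lambda)\ge(1-o(1))(1-\varepsilon)^4\Delta^2t/2 .$$
It follows that
$$Q_{\mathcal A}(\mu)\le8(1-\varepsilon)^{-4}\Delta^{-2}.\tag{3}$$

**A declining profile.** Put $s=\Delta/\ln(\varepsilon^2N)$ and
$$y(u)=\min\{\Delta,\ s\,(\ln(\varepsilon/u))_+\},\qquad y(0)=\Delta.$$
Thus $y(u)=\Delta$ for $u\le1/(\varepsilon N)$. Let $x(u)$ be the left derivative of $uy(u)$. Then $x$ is bounded and piecewise continuous, $y(v)$ is its average over $[0,v]$, and $x-y\in\{0,-s\}$.

The function $v\mapsto\int_0^vx^2-vy(v)^2$ has derivative $(x-y)^2$ almost everywhere. Therefore
$$\int_0^v(x(u)-y(v))^2du\le s^2v,\qquad\int_0^vx(u)^2du\le s^2v+vy(v)^2\le s^2(v+\varepsilon).\tag{4}$$
The last step uses $z\ln^2(1/z)\le1$ on $(0,1]$.

**The bound for $\mathcal B$.** Suppose that $Q_{\mathcal B}(\mu)<t$ for all $\mu\in\mathcal M$, where $t<2/((1+\varepsilon)s^2)$. Let $T=\lceil tL\rceil$. Run $\mathcal B$ for at most $T$ rounds, giving the $k$th entry of every constraint of arm 1 the mean $\frac12+x(k/T)$. The other tests are as in $\mathcal M$.

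Some outcome $G$ has probability at least $1/\mathrm{poly}(L)$. Pass to a sequence $\delta\to0$ along which its output is constant and $n_{1,\ell}/T\to v_\ell$ for each $\ell\in[N]$. Since $\sum_\ell v_\ell\le1$, at most $\varepsilon N$ of the $v_\ell$ exceed $1/(\varepsilon N)$. So the vector $\bar\mu$ with $\bar\mu_{1,\ell}=\frac12+y(v_\ell)$ is a limit of instances in $\mathcal M$. There are three cases.

*Case (A): the output is "unfinished".* On each instance in $\mathcal M$, the outcome $G$ has probability at most $\delta$ once $\delta$ is small.

*Case (B): the output names a constraint $\ell$ of arm 1.* Reset $\bar\mu_{1,\ell}$ to $\frac12$. The new $\bar\mu$ is a limit of instances on which this reason is false.

*Case (C): any other output.* It is wrong throughout $\mathcal M$, because arm 1 is infeasible and has the highest performance.

In every case there are fixed instances $\mu$, arbitrarily close to $\bar\mu$, with $\mathbb P_\mu(G)\le\delta$ for small $\delta$. By Riemann sums and (4), the divergence between the declining array and $\bar\mu$ on the entries read is at most
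$$\tfrac T2\big((1+\varepsilon)s^2+o(1)\big).$$
Here the second inequality in (4) is used for at most one constraint.

For $\mu$ close enough to $\bar\mu$, the divergence to $\mu$ is thus eventually at most $c'L$ with $c'<1$. Lemma 8 then makes $G$ exponentially unlikely under the declining array, a contradiction. Hence
$$\sup_{\mu\in\mathcal M}Q_{\mathcal B}(\mu)\ge\frac{2\ln^2(\varepsilon^2N)}{(1+\varepsilon)\Delta^2}.$$
Combine this with (2) and (3), choosing $\varepsilon$ small and then $N_0$ large. $\square$

### B.3 Proof of Proposition 4

Let $m=K-1$ and fix distinct $\Delta_1,\dots,\Delta_m\in[\frac14,\frac12]$. Arm $K$ has performance $\frac12$ and constraint mean $\frac14$. For $\xi\in\{\pm1\}^m$, both means of arm $i$ equal $\frac12+\xi_i\Delta_i$. Then $i^\star=K$ and $\mathcal H=\Theta(K)$.

*Without reasons.* A one-sided sequential probability ratio test accepts a false inequality with probability at most $\delta/4$. It accepts one that holds with margin $\frac18$ in $O(\ln\frac1\delta)$ expected time.

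Test $\mu_{K,1}<\frac12$ and $\mu_{K,0}>\frac38$. For each $i\le m$, alternate the tests of $\mu_{i,1}>\frac12$ and $\mu_{i,0}<\frac38$ until one accepts. Then return $K$. On the family, this takes $O(K\ln\frac1\delta)$ expected samples.

On an instance where $K$ is not optimal, either a claim about $K$ is false or both claims about the optimal arm are false. So the error probability is at most $\delta/2$. Interleaving with the fallback at level $\delta/2$ gives a correct algorithm at twice the cost.

*With reasons.* True reasons determine $\xi$, so this is the standard problem of reading $m$ noisy bits (compare Feige et al. 1994). Draw $\xi$ uniformly, and assume $\mathbb E[\tau]<\infty$. Given the transcript, the signs are independent. Let $Z_i$ be their log-odds and $e_i$ the probability of the less likely sign.

Wald's identity gives $\sum_i\mathbb E[\xi_iZ_i]\le\mathbb E[\tau]/2$, since each sample contributes $2\Delta_i^2\le\frac12$ in expectation. By an inequality of Kaufmann, Cappé and Garivier (2016),
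$$\mathbb E[\xi_iZ_i\mid\text{transcript}]=(1-2e_i)\ln\frac{1-e_i}{e_i}\ge\Big(\ln\frac1{2.4e_i}\Big)_+ .$$
The error guarantee implies $\mathbb E[e^{-\sum_ie_i}]\ge\mathbb E\prod_i(1-e_i)\ge1-\delta$. By Markov's inequality, $\sum_ie_i\le-\ln(1-2\delta)\le3\delta$ with probability at least $\frac12$. On that event, convexity gives $\sum_i\ln\frac1{2.4e_i}\ge m\ln\frac m{8\delta}$. Hence $\mathbb E[\tau]\ge m\ln\frac m{8\delta}$. $\square$

## C Proofs of the upper bounds

### C.1 Proof of Theorem 5

If no arm is feasible, both programs can put each arm's weight on its most informative constraint, so their values agree. Otherwise let $m=K-1$ and let $w$ attain $T_{\rm id}$. For $i\ne i^\star$, put
$$p_i=\min\{1,E_{i,0}(w)\},\qquad z_i=\sum_{\ell\ge1}w_{i,\ell}.$$
Let $u_0=(1-1/m)^m$ and draw $U$ uniformly from $(u_0,1]$. Its density is $\rho_K$. Let $S=\{i:p_i\ge U\}$, and build a new allocation.

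- For $i\in S$, give $(i,0)$ the weight $w_{i,0}/p_i$.
- Give $(\star,0)$ the weight $w_{\star,0}/\min_{i\in S}p_i$, or zero if $S$ is empty.
- For the other arms $i\ne i^\star$, put $z_i/(1-p_i)$ on a constraint maximizing $g_{i,\ell}/\sigma_{i,\ell}$.
- Keep $w_{\star,\ell}$ for $\ell\ge1$.

For $i\in S$, monotonicity and homogeneity give $E_{i,0}\ge1$. For $i\notin S$, the chosen constraint has evidence at least one, because $\sum_{\ell\ge1}E_{i,\ell}(w)\ge1-p_i$. So the allocation is admissible for $T_{\rm ex}$.

We have $\mathbb P(i\in S)\le\rho_Kp_i$ and $\mathbb P(i\notin S)\le\rho_K(1-p_i)$. Thus arm $i$ has expected weight at most $\rho_K(w_{i,0}+z_i)$.

It remains to bound the shared weight. List the values $p_i>u_0$ as $q_1\ge\dots\ge q_k$, and put $q_{k+1}=u_0$. The expected multiplier of $w_{\star,0}$ is
$$\rho_K\sum_{j=1}^k\Big(1-\frac{q_{j+1}}{q_j}\Big).$$
Pad the $k$ ratios with ones to obtain $m$ numbers. Their product is at least $u_0$. By the AM–GM inequality, the sum is at most $m(1-u_0^{1/m})=1$.

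The expected total weight is therefore at most $\rho_K|w|$. $\square$

### C.2 Proof of Theorem 6

**Proof organization.** We first prove correctness. Lemma 9 then shows that the weights carry enough evidence, and Lemma 10 analyzes one attempt. Finally we count the samples.

**Proof of correctness.** Every step terminates almost surely. Steps 3 and 4 make at most $K(R+1)$ acceptance tests, each on fresh samples. Each accepts a false reason with conditional probability at most $e^{-2L}$. The total error probability is at most
$$e^{-\Lambda}+K(R+1)\delta^2+\delta/2,$$
which is at most $\delta$ for $\delta\le\delta_0(K,N,\varepsilon)$.

**Upper bound on the sample complexity.** Fix $\mu$ with $Q_{\mathcal A}(\mu)<\infty$. Let $q$ be the $(1-e^{-\Lambda})$-quantile of the stopping time of $\mathcal A'$. Then $q\le(Q_{\mathcal A}(\mu)+o(1))\Lambda$, so $q<L^2$ for small $\delta$. Recall that $\varepsilon^2\Lambda=4L$.

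**Lemma 9.** *With probability $1-o(\delta)$, we have $\hat\imath=i^\star$, every run of $\mathcal A'$ in Steps 1 and 2 ends within $q$ requests, and every $i\ne i^\star$ satisfies*
$$\text{(P)}\quad E_{i,0}(\bar n)\ge4L\qquad\text{or}\qquad\text{(F)}\quad\sum_\ell v^i_\ell g_{i,\ell}^2\ge2(1-4\varepsilon)^2\Lambda.$$

*Proof.* Consider the outcomes of $\mathcal A'$ interrupted at round $q$. Call an outcome *excluded* if it has probability at most $e^{-\Lambda}$ under some means within divergence $(1-\varepsilon)^2\Lambda$ of the actual ones. By Lemma 8, the excluded outcomes have total probability at most $\mathrm{poly}(L)e^{-4L}=o(\delta)$.

*The first run.* Unfinished and wrong outcomes are excluded, by $\mu$ itself. By (M2), so is any outcome with answer $i^\star$ and $\sum_rE_{i,r}(n)\le(1-\varepsilon)^2\Lambda$ for some $i$. In any other outcome, each $i\ne i^\star$ has either $E_{i,0}(n)\ge\varepsilon^2\Lambda$ or $\sum_{\ell\ge1}E_{i,\ell}(n)\ge(1-2\varepsilon)\Lambda$. This gives (P) or (F) for every arm that is not heavy.

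*A probe of arm $i$.* Draw in advance all estimates $\hat g_{\ell,k}$ with $k\le L^2$. Write $g$ for the array with entries $g_{i,\ell}$, constant in $k$. Clipping is 1-Lipschitz, and a block of length $2^j$ uses $2^j$ samples. So all the quantities $\|\hat g-g\|_n^2$ with $|n|\le q$ are bounded by one chi-square variable with $O(\ln L)$ degrees of freedom. By (1), with probability $1-o(\delta)$,
$$\|\hat g-g\|_n\le\varepsilon\sqrt\Lambda\quad\text{whenever }|n|\le q.\tag{5}$$

Condition on estimates satisfying (5). The copy now runs on a fixed mean array $x$, equal to $\mu-\hat g/2$ on the constraints of arm $i$ and to $\mu$ elsewhere. Imagine that it continues until it stops or reaches round $q$. Consider an outcome below the probe's threshold, meaning $\|\hat g\|_n<(1-3\varepsilon)\sqrt{8\Lambda}$.

If the outcome is unfinished or wrong, it is excluded, because $D_n(x,\mu)=\|\hat g\|_n^2/8$. If it has answer $i^\star$ and $E_{i,0}(n)<\varepsilon^2\Lambda$, it is excluded by (M2), because
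$$\sqrt{D_n(x,\lambda^{i,n})}\le\sqrt{E_{i,0}(n)}+\frac{\|g-\hat g/2\|_n}{\sqrt2}\le\varepsilon\sqrt\Lambda+\frac{\|\hat g\|_n}{\sqrt8}+\frac{\|g-\hat g\|_n}{\sqrt2}\le(1-\varepsilon)\sqrt\Lambda.$$

Outside the excluded outcomes, the probe therefore ends within $q$ requests, either with (P) or by reaching its threshold. In the latter case, (5) gives $\|g\|_{n'}\ge(1-4\varepsilon)\sqrt{8\Lambda}$. Since $v^i_\ell=n'_{i,\ell}/4$, this is (F). $\square$

**Lemma 10.** *Let $\gamma$ be the root mean square of $g_{i,\ell}$ over the list of an attempt. The attempt uses $bh$ samples. There is a standard Gaussian vector $Z\in\mathbb R^{J^2+1}$, formed from the attempt's own sample stacks, such that it succeeds whenever*
$$(2+\sqrt h)\|Z\|\le\gamma\sqrt b-2\sqrt L.$$

*Proof.* The number of samples is $\sum_{j\le J}b/j+b=bh$.

For an entry $e$, let $Y_{e,j}$ be the mean of the first $b/j$ samples in its stack, minus $\frac12$. This is defined whether or not those samples are read. Let $Y_{e,0}$ be its true mean minus $\frac12$. Since $\mathrm{Cov}(Y_{e,j},Y_{e,k})=\min(j,k)/b$, the variables
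$$Z_{e,j}=\sqrt b\,(Y_{e,j}-Y_{e,j-1})$$
are independent standard Gaussians. The last coordinate of $Z$ is the standardized noise of the final test.

Let $S_j$ be the set of $j$ survivors. Let $V(S,j)$ be the root mean square of $(Y_{e,j})_+$ over $e\in S$. By Cauchy–Schwarz, $(Y_{e,J}-Y_{e,0})^2\le\frac Jb\sum_jZ_{e,j}^2$. The triangle inequality then gives
$$V(S_J,J)\ge\gamma-\|Z\|/\sqrt b.$$

Discarding the lowest entry cannot decrease $V$. So for $j\ge2$,
$$V(S_{j-1},j-1)\ge V(S_{j-1},j)-\frac{\|Z_{\cdot,j}\|}{\sqrt{(j-1)b}}\ge V(S_j,j)-\frac{\|Z_{\cdot,j}\|}{\sqrt{(j-1)b}}.$$
Also $V(S_1,0)\ge V(S_1,1)-\|Z_{\cdot,1}\|/\sqrt b$. Sum these inequalities and apply Cauchy–Schwarz, using $1+\sum_{j<J}1/j\le h$. The result is
$$\sqrt b\,V(S_1,0)\ge\gamma\sqrt b-(1+\sqrt h)\|Z\|.$$

Under the hypothesis, the right side is at least $2\sqrt L+\|Z\|$. The survivor's true margin is then positive and equal to $V(S_1,0)$, and the final test accepts. $\square$

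**Counting the samples.** Condition on Steps 1 and 2, within the event of Lemma 9. A probe draws at most three times as many samples as its copy requests, and $|\bar n|\le4q$. So Steps 1–3 use at most $q+9q+8q=18q$ samples. Moreover,
$$|v^i|\le q/4\quad\text{for every }i\ne i^\star,\qquad\sum_i|v^i|\le2q.$$

If arm $i$ satisfies (P), its $z$-statistic has mean $\sqrt{2E_{i,0}(2\bar n)}\ge4\sqrt L$. It receives reason $0$ except with probability at most $\delta^2$. We may therefore assume that every arm reaching Step 4 satisfies (F).

For such an arm, the construction of the list gives $\gamma\sqrt b\ge(1-5\varepsilon)\sqrt{2\Lambda}$. Since $2\sqrt L=\varepsilon\sqrt\Lambda$, Lemma 10 shows that every failed attempt has
$$\|Z\|^2>\frac{2(1-6\varepsilon)^2\Lambda}{(2+\sqrt h)^2}.$$

Concatenate the vectors $Z$ of all the at most $KR$ possible attempts. The dimension does not depend on $\delta$. By (1), the squared norm is at most $2(1+\varepsilon)L$ with probability $1-o(\delta)$. The number of failures, over all arms together, is then at most
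$$f=\frac{(1+\varepsilon)(2+\sqrt h)^2}{(1-6\varepsilon)^2}\cdot\frac L\Lambda<R.$$
So every arm receives a reason, and the fallback is not run.

An attempt on arm $i$ costs $h|v^i|+O(1)$ samples. With probability $1-o(\delta)$, the total number of samples is therefore at most
$$18q+2hq+\tfrac14fhq+O(1).$$
Substituting $q\le(Q_{\mathcal A}(\mu)+o(1))\Lambda$ and $\Lambda=4L/\varepsilon^2$ proves Theorem 6. $\square$
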